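# Sharpness of the Best Policy Identification Objective in Unstructured Tabular MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-confidence guarantees for Best Policy Identification (BPI) with Navigate-and-Stop depend on a sharpness exponent $p$: an allocation whose information rate is $\varepsilon$-optimal lies within $O(\varepsilon^p)$ of an optimal allocation. Specially designed model classes produce arbitrary rational exponents. We ask which exponents occur in the standard class of all tabular MDPs. With a generative model, the optimal allocation is always unique and $p\ge1/2$. Under navigation constraints, the same holds for all kernels outside an explicit null set. For an arbitrary kernel, under a second-order nondegeneracy condition, $p$ is exactly $2^{-d}$ for an integer $d$ no larger than the number of states $S$. We construct two-action MDPs with $d=S-1$. Near them, every $\delta$-correct algorithm exceeds the asymptotic sample complexity by at least a constant times $\log(1/\delta)^{1/2-1/(2^S-2)}$ on some instance.

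## 1 Introduction

In BPI, a learner explores an unknown discounted MDP until it can name an optimal policy with probability $1-\delta$. Asymptotically, this takes $T(M)\log(1/\delta)$ samples, where $T(M)^{-1}$ is the maximum of a concave function $J$ over state-action allocations [2, 3]. Navigate-and-Stop estimates a maximizer of $J$ and follows it.

Lazzaro, Russo and Pacchiano [1] gave the first non-asymptotic analysis of this algorithm. Its central new quantity is the *sharpness* of $J$ around its maximizers. With exponent $p$, their remainder contains a term of order $\log(1/\delta)^{1-cp}$. They prove that $p=1$ for finite model classes. They also obtain every rational exponent in $(0,1)$ by restricting the alternatives to a suitable curve of kernels.

Both results are properties of the chosen class. Neither covers the usual tabular problem, in which every kernel is possible. There the alternative set is non-convex, and earlier work mostly replaces $J$ by a surrogate. This leaves a basic question:

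*How flat can the objective be when the model class has no structure, and what makes it flat?*

The geometry turns out to be rigid. Every row of the kernel that a hardest alternative modifies contributes quadratic curvature. Flatness requires navigation, which lets an imbalance between the actions of one state buy extra visits to another.

**Contributions.**

**1.** We prove uniqueness of the optimal allocation and quadratic growth of $J$. This holds for every instance with a generative model. Under navigation it holds for every kernel in general position, whatever the rewards and the discount factor.

**2.** For regular instances we compute the exponent exactly:
$$p(M)=2^{-d(M)},\qquad d(M)\in\{0,\dots,S\}.$$
The integer $d(M)$ comes from a sequence of linear feasibility problems. For every $S\ge3$ we construct a well-conditioned MDP with $d(M)=S-1$.

**3.** We give lower bounds on this family, valid for all algorithms, on the sample complexity and on the error in estimating the optimal allocation.

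## 2 Problem Setting

**Markov Decision Processes.** Let $M=(\mathcal S,\mathcal A,P,r,\gamma)$ have $S\ge2$ states, $A\ge2$ actions, known deterministic rewards and discount factor $\gamma\in(0,1)$. For $z\in\mathcal Z=\mathcal S\times\mathcal A$, write $s(z)$ for its state and $P_z$ for its transition row. The unit row vector at $s$ is $e_s$. For $h\in\mathbb R^{\mathcal Z}$, put $h(s)=\sum_ah_{s,a}$.

The class $\mathcal M$ consists of *all* communicating MDPs with these rewards and this discount factor that have a unique optimal policy. An algorithm is $\delta$-PC if, on every member of $\mathcal M$, it stops at a time $\tau<\infty$ and returns that policy with probability at least $1-\delta$.

**Alternatives.** Let $\pi$ be the optimal policy of $M$. We call the pairs $(s,\pi(s))$ *optimal pairs* and the other pairs *challengers*. For a kernel $Q$ and a challenger $u$, define
$$V_Q=(I-\gamma Q_\pi)^{-1}r_\pi,\qquad g_u(Q)=r(u)+\gamma Q_uV_Q-V_Q(s(u)).$$
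The policy $\pi$ is suboptimal under $Q$ exactly when some $g_u(Q)$ is positive [2]. We therefore set
$$\mathrm{Alt}=\{Q\in\mathcal M:P\ll Q,\ \max_ug_u(Q)>0\},\qquad \overline{\mathrm{Alt}}=\{Q:P\ll Q,\ \max_ug_u(Q)\ge0\}.$$
Write $k_z(Q)=\mathrm{KL}(P_z,Q_z)$ and $D(Q,Q')=\sum_z\mathrm{KL}(Q_z,Q'_z)$.

### 2.1 The Allocation Problem

The objective is
$$J(\omega)=\inf_{Q\in\mathrm{Alt}}\langle\omega,k(Q)\rangle .$$
By Lemma 9, the infimum may be taken over $\overline{\mathrm{Alt}}$. With a generative model, $J$ is maximized over the simplex $\Omega=\Delta(\mathcal Z)$. Under navigation constraints, which is our default, it is maximized over
$$\Omega=\Omega(M)=\Big\{\omega\in\Delta(\mathcal Z):\sum_z\omega_zb_z=0\Big\},\qquad b_z=P_z-e_{s(z)}.$$
Let $J^\star=T(M)^{-1}$ be the maximum and $\Omega^\star$ the set of maximizers.

**Definition 1 (Sharpness exponent).** The exponent $p(M)$ is the supremum of the $p\in[0,1]$ for which there is a constant $C$ with
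$$\operatorname{dist}(\omega,\Omega^\star)\le C\,(J^\star-J(\omega))^p\quad\text{for all }\omega\in\Omega .$$

**Definition 2 (Best response).** Let $I(Q)=\{z:Q_z\ne P_z\}$. A best response to $\omega$ is a kernel $Q\in\overline{\mathrm{Alt}}$ with $\langle\omega,k(Q)\rangle=J(\omega)$ and $I(Q)\subseteq\operatorname{supp}\omega$.

### 2.2 Assumptions

Throughout, $M\in\mathcal M$ and $\mathrm{Alt}\ne\emptyset$. The following conditions are used only where stated.

**Assumption 1 (General position).** Any $S$ of the vectors $(b_z)_{z\in\mathcal Z}$ are affinely independent.

**Assumption 2 (Regularity).** Every $\omega^\star\in\Omega^\star$ is positive. For every best response $Q^\star$ to $\omega^\star$, there is $c>0$ such that
$$\langle\omega^\star,k(Q)-k(Q^\star)\rangle\ge c\,D(Q^\star,Q)\quad\text{for all }Q\in\overline{\mathrm{Alt}}\text{ near }Q^\star .$$

The vectors $b_z$ range independently over full-dimensional subsets of the $(S-1)$-dimensional space $\mathbf 1^\perp$. Hence Assumption 1 holds for almost every kernel.

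In Assumption 2, positivity is also required in [1], and the inequality is the usual second-order growth condition for the inner problem. Proposition 6 verifies both for every positive kernel once the gaps are small.

## 3 Sharpness in the Tabular Class

### 3.1 Quadratic Growth

Our first result needs neither positivity nor nondegeneracy.

**Theorem 3 (Uniqueness and quadratic growth).** Suppose that $\Omega=\Delta(\mathcal Z)$, or that $\Omega=\Omega(M)$ and $P$ is in general position. Then $\Omega^\star$ is a single point $\omega^\star$, and for some $c>0$,
$$J^\star-J(\omega)\ge c\,\|\omega-\omega^\star\|^2\quad\text{for all }\omega\in\Omega .$$

An exponent below $1/2$ therefore requires both navigation constraints and an affine dependence among the transitions.

### 3.2 The Exact Exponent

Let $M$ be regular and fix $\omega^\star\in\Omega^\star$. It has finitely many best responses $Q^1,\dots,Q^n$ (Lemma 12). Put $I_i=I(Q^i)$, $\ell_i(h)=\langle k(Q^i),h\rangle$ and $W=\{h:\sum_zh_z=0,\ \sum_zh_zb_z=0\}$.

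**Definition 4 (Depth).** Let $K_0=\{h\in W:\ell_i(h)\ge0\text{ for all }i\}$, and define recursively
$$E_j=\{i:\ell_i=0\text{ on }K_j\},\qquad K_{j+1}=\{h\in K_j:\ h=0\text{ on }I_i\text{ for all }i\in E_j\}.$$
The depth of $\omega^\star$ is the least $j$ with $K_{j+1}=K_j$. The depth $d(M)$ is its maximum over $\Omega^\star$.

Each round finds the best responses against which no first-order gain is possible, and freezes the pairs they modify.

**Theorem 5 (Dyadic exponents).** If $M$ is regular, then $p(M)=2^{-d(M)}$, and this exponent is attained in Definition 1. Moreover $d(M)\le S$, for any number of actions.

**Proposition 6 (Small gaps).** Let all entries of $P$ be at least $P_{\min}>0$, and let all entries of all optimal allocations be at least $\underline\rho>0$. If
$$T(M)\ge\frac{128}{\big((1-\gamma)\,\underline\rho\,P_{\min}\big)^2},$$
then $M$ is regular. If in addition $P$ is in general position, then $p(M)=1/2$.

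For any positive $P$, the displayed condition holds for all small $\eta>0$ when $r(z)=V(s(z))-\gamma P_zV-\eta\Delta_z$. Here $V$ is any nonconstant vector, and $\Delta\ge0$ vanishes at exactly one action per state.

In particular, the linear sharpness assumed in the explicit bound of [1, §4.2] fails for typical hard tabular instances.

### 3.3 An Exponentially Flat Family

**Theorem 7.** For every $S\ge3$ and $\gamma\in(0,1)$, there is a regular MDP $M$ with $S$ states and two actions such that
$$p(M)=2^{-(S-1)}.$$
Its optimal allocation is unique and has all entries at least $1/(60S)$. Every pair leads to state $1$ with probability $1/2$, and $T(M)=(4000S/(1-\gamma))^2$.

Thus $1/p$ can be exponential while every policy mixes in constant time and both $T(M)$ and $1/\underline\rho$ are polynomial.

## 4 The Statistical Cost of Flatness

Let $M$ be the MDP of Theorem 7, and let $o$ be the challenger at state $S$. Let $M_\theta$ be obtained by adding $\theta(e_1-e_S)$ to the row $P_o$.

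**Theorem 8.** There are constants $\chi,c>0$, depending on $M$, with the following properties.

**(i)** Let $n$ be large and let $\hat\omega$ be computed from $n$ adaptively sampled transitions. For one of the two values $\theta=\pm\chi/\sqrt n$, with probability at least $1/4$ under $M_\theta$,
$$\operatorname{dist}(\hat\omega,\Omega^\star(M_\theta))\ge c\,n^{-1/(2^S-2)} .$$
On these instances, the plug-in optimal allocation based on $n$ samples per pair has error $O_{\mathbb P}(n^{-1/2^S})$.

**(ii)** Let $\delta$ be small. Every $\delta$-PC algorithm satisfies, for one of the two values $\theta=\pm\chi/\sqrt{\mathrm{kl}(\delta,1-\delta)}$,
$$\mathbb E_{M_\theta}[\tau]\ge T(M_\theta)\log(1/\delta)+c\,\log(1/\delta)^{\frac12-\frac1{2^S-2}} .$$

The last exponent equals $(1-2p)/(2-2p)$ with $p=p(M)$. Three states already force a remainder of order $\log(1/\delta)^{1/3}$.

## 5 Related Work & Discussion

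Uniqueness of the optimal allocation in best-arm identification is due to Garivier and Kaufmann [4]. For MDPs, Al Marjani and Proutiere [2] decomposed the alternative set by challenger, showed that it is non-convex, and observed that a hardest alternative modifies only one challenger. Their unique allocation belongs to a surrogate objective, as does the allocation tracked in [3]. Recent work attains the exact leading term in episodic MDPs [5] and studies convex relaxations of the fixed-budget problem [6]. To our knowledge, no sharpness exponent was previously known for the exact objective in the unstructured class.

Dyadic error bounds are classical in optimization. Wang and Pang [7] obtained them for convex quadratic inequalities, and Sturm [8] for linear matrix inequalities. See [9] for a survey and [10] for recent extensions. Definition 4 adapts facial reduction from this literature, and Theorem 7 is modelled on its chain of inequalities $x_{j+1}^2\le x_j$. What is new is that the non-convex BPI problem has this structure, that its depth is bounded by $S$, and that navigation realizes the chain. The row-wise affinity in Lemma 9 is related to the line theorem of Dadashi et al. [11]. The Dirichlet mixture in Appendix C is the one used by Jonsson et al. [12].

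Three questions remain open. We do not know whether irregular instances can have non-dyadic exponents. For $S\ge3$, we locate the largest depth only within $\{S-1,S\}$. Finally, Theorem 8(ii) is a local minimax bound, and we do not give a matching algorithm.

# Appendix

## A Proofs of the Sharpness Bounds

### A.1 Overview of proof

**TL;DR** Up to a positive factor, $g_u$ is affine in each row of the kernel. A best response can therefore be perturbed smoothly in all the rows it modifies, which forces curvature (A.2). Duality turns this into Theorem 3 (A.3). Regularity gives a matching lower bound on $J$, and iterating gives Theorem 5 (A.4). Section A.5 gives a certificate for regularity.

The constants $c,C>0$ depend on the instance and on the optimal allocation considered, and may change from line to line. We use *Hoffman's bound* [13]: the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining constraints.

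### A.2 Curvature at a Best Response

Fix a challenger $u$ and a kernel $Q$ with $P\ll Q$. For $t\in\mathbb R^{\mathcal Z}$, let $Q(t)_z=P_z+t_z(Q_z-P_z)$. For some $\beta>0$, this is a kernel dominating $P$ whenever $t\in[0,1+\beta]^{\mathcal Z}$.

The function $t_z\mapsto k_z(Q(t))$ is convex, vanishes at $0$ and is smooth near $1$. Its derivative $\dot k_z$ at $1$ is therefore at least $k_z(Q)$, which is positive for $z\in I(Q)$. Define
$$F(t)=\det\begin{pmatrix}I-\gamma Q(t)_\pi&r_\pi\\ e_{s(u)}-\gamma Q(t)_u&r(u)\end{pmatrix}.$$

**Lemma 9.** The function $F$ is affine in each $t_z$, and on $[0,1+\beta]^{\mathcal Z}$ it has the sign of $g_u(Q(t))$. Every $Q\in\overline{\mathrm{Alt}}$ is a limit of elements of $\mathrm{Alt}$.

*Proof.* Each $t_z$ appears in at most one row of the matrix. By Schur's formula, $F(t)=\det(I-\gamma Q(t)_\pi)\,g_u(Q(t))$, and the first factor is positive.

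Suppose $g_u(Q)=0$. The average of $F$ over the vertices of any cube centred at $\mathbf 1$ is $F(\mathbf 1)=0$. If $F$ vanished at all these vertices it would vanish identically, but $F(0)<0$. Hence $F>0$ at points arbitrarily close to $\mathbf 1$.

It remains to see that $\mathcal M$ is dense. Since $\mathrm{Alt}\ne\emptyset$, the map $s\mapsto\max_ar(s,a)$ is not constant. In that case the kernels with several optimal policies form a null set [1, Appendix E]. Positive kernels are communicating, so density follows. ∎

**Lemma 10 (Curvature).** Let $Q$ be a best response to $\omega$. Put $I=I(Q)$, $\ell(h)=\langle k(Q),h\rangle$ and $\psi(h)=\min_\lambda\sum_{z\in I}(h_z-\lambda\omega_z)^2$. Then $I$ contains at most one challenger. Whenever $\omega+h\in\Delta(\mathcal Z)$,
$$J(\omega+h)\le J(\omega)+\ell(h)-c\,\psi(h),\qquad \|h_I\|\le C\big(|\ell(h)|+\sqrt{\psi(h)}\big).\tag{1}$$

*Proof.* Choose $u$ with $g_u(Q)\ge0$, and let $z\in I$. Changing $t_z$ from $1$ to $0$ strictly lowers the cost $\langle\omega,k(Q(t))\rangle$, so it makes $F$ negative. Since $F$ is affine in $t_z$, we get $\partial_zF(\mathbf 1)>0$. As $F$ involves no challenger other than $u$, the first claim follows.

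Near $\mathbf 1$, the set $\{t\in\mathbb R^I:F(t)=F(\mathbf 1)\}$ is thus a smooth hypersurface of kernels in $\overline{\mathrm{Alt}}$. The cost is minimal on it at $\mathbf 1$, so its tangent space there is $\mathcal T=\{v:\sum_I\omega_z\dot k_zv_z=0\}$. For small $v\in\mathcal T$, it contains a point $\mathbf 1+v+O(\|v\|^2)$. Evaluating at this point gives
$$J(\omega+h)\le J(\omega)+\ell(h)+\sum_Ih_z\dot k_zv_z+C\|v\|^2 .$$
Let $\bar v$ be the orthogonal projection of $(h_z\dot k_z)_{z\in I}$ on $\mathcal T$. Take $v=-\beta\bar v$ for a small constant $\beta$. The first inequality follows, because
$$\|\bar v\|^2=\min_\lambda\sum_I\dot k_z^2(h_z-\lambda\omega_z)^2\ge c\,\psi(h).$$
For the second, $\ell(\omega)>0$ implies that $|\ell|+\sqrt\psi$ is a norm on $\mathbb R^I$. ∎

For best responses $Q^i$, we write $I_i,\ell_i,\psi_i$ for these objects.

### A.3 Proof of Theorem 3

The function $J$ is upper semicontinuous, so it has a maximizer $\omega^\star$ on $\Omega$.

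**Lemma 11.** There are best responses $Q^1,\dots,Q^n$ to $\omega^\star$, and positive weights $\mu_i$ summing to one, such that $\bar k=\sum_i\mu_ik(Q^i)$ satisfies $\max_{\omega\in\Omega}\langle\omega,\bar k\rangle=J^\star>0$.

*Proof.* The set $\mathcal K=k(\overline{\mathrm{Alt}})$ is closed, because a bound on $k(Q)$ confines $Q$ to a compact set on which $k$ is continuous. By the minimax theorem,
$$J^\star=\inf_{k\in\operatorname{conv}\mathcal K}\ \max_{\omega\in\Omega}\langle\omega,k\rangle.$$
A minimizing sequence is bounded, since $\Omega$ contains a positive vector. Write its terms as convex combinations of $SA+1$ points of $\mathcal K$. Along a subsequence, the weights converge, and so do the points whose limiting weight is positive. The other points are nonnegative and can be dropped.

This gives a mixture $\bar k$ with $\max_\Omega\langle\omega,\bar k\rangle\le J^\star$. Each component costs at least $J^\star$ at $\omega^\star$, hence exactly $J^\star$. Since $\bar k\ne0$, we have $J^\star>0$.

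Suppose $z\in I(Q^i)$ and $\omega^\star_z=0$. Consider $F$ for $Q^i$ and a challenger with $g_u(Q^i)\ge0$. If $\partial_zF(\mathbf 1)\ne0$, a small change of $t_z$ makes $F$ positive at no cost. Slightly lowering the other coordinates then brings the cost below $J^\star$, which is impossible. So $\partial_zF(\mathbf 1)=0$. By affinity, we may reset row $z$ to $P_z$ without leaving $\overline{\mathrm{Alt}}$ or increasing $\bar k$. Repeating this yields best responses. ∎

Let $\omega=\omega^\star+h\in\Omega$ and $\varepsilon=J^\star-J(\omega)$. By (1), $\ell_i(h)+\varepsilon\ge c\,\psi_i(h)\ge0$. By Lemma 11, $\sum_i\mu_i\ell_i(h)\le0$. Hence $|\ell_i(h)|+\psi_i(h)\le C\varepsilon$ for all $i$, and
$$\|h_I\|\le C\sqrt\varepsilon,\qquad I=\textstyle\bigcup_iI_i=\operatorname{supp}\bar k .$$
It remains to bound $h$ outside $I$.

**Generative model.** Here $\bar k\le J^\star$ entrywise, with equality on $\operatorname{supp}\omega^\star$. So $\omega^\star$ is supported on $I$, and $\sum_{z\notin I}|h_z|=-\sum_{z\in I}h_z\le C\sqrt\varepsilon$.

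**Navigation.** Linear programming duality gives a vector $v$ such that $\Gamma_z:=J^\star-\bar k_z-b_zv\ge0$ for all $z$. We have $\langle\omega,\Gamma\rangle=J^\star-\langle\omega,\bar k\rangle\le\varepsilon$ and $\langle\omega^\star,\Gamma\rangle=0$. So $|h_z|\le C\varepsilon$ wherever $\Gamma_z>0$.

The remaining pairs form the set $R=\{z\notin I:\Gamma_z=0\}$. Their vectors $b_z$ lie in the affine hyperplane $\{b\in\mathbf 1^\perp:bv=J^\star\}$. By general position, there are at most $S-1$ of them and they are affinely independent. The hyperplane misses the origin, so they are linearly independent. Finally,
$$\sum_{z\in R}h_zb_z=-\sum_{z\notin R}h_zb_z=O(\sqrt\varepsilon),$$
which gives $\|h_R\|\le C\sqrt\varepsilon$. ∎

### A.4 Proof of Theorem 5

**Lemma 12 (Local model).** Let $\omega^\star\in\Omega^\star$ satisfy the conditions of Assumption 2. Then it has finitely many best responses $Q^i$. There are concave Lipschitz functions $f_i$ such that, for small $h\in\mathbb R^{\mathcal Z}$,
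$$J(\omega^\star+h)=\min_if_i(h),\qquad f_i(h)\ge J^\star+\ell_i(h)-C\psi_i(h).\tag{2}$$

*Proof.* The cost at $\omega^\star$ has compact sublevel sets and isolated minimizers, so there are finitely many minimizers. Let $B_i$ be a small closed ball around $Q^i$. Let $f_i(h)$ be the minimum of $\langle\omega^\star+h,k(Q)\rangle$ over $\overline{\mathrm{Alt}}\cap B_i$. Outside the balls, the cost at $\omega^\star$ is at least $J^\star+c$. Adding $h$ multiplies every cost by $1+O(\|h\|)$, which proves the equality.

Write $\omega^\star+h=(1+\lambda)\omega^\star+e$, where $\lambda$ attains the minimum in $\psi_i(h)$. Both $\lambda$ and $e$ are $O(\|h\|)$. Take $Q\in\overline{\mathrm{Alt}}\cap B_i$ and put $D=D(Q^i,Q)$. For $z\in I_i$, Pinsker's inequality gives $|k_z(Q)-k_z(Q^i)|\le C\sqrt D$. For $z\notin I_i$, this difference equals $\mathrm{KL}(Q^i_z,Q_z)$. Therefore
$$\langle\omega^\star+h,k(Q)-k(Q^i)\rangle\ge(c-C\|h\|)D-C\sqrt{\psi_i(h)D}\ge-C\psi_i(h).\qquad∎$$

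Fix $\omega^\star\in\Omega^\star$ and let $d$ be its depth. The sets $E_j$ increase with $j$. If $i\notin E_j$, then $\ell_i>0$ on the relative interior of $K_j$.

**Step 1: $d\le S$.** Let $O_j$ be the set of optimal pairs in $\bigcup_{i\in E_j}I_i$, and let $O_{-1}=\emptyset$. Suppose $O_j=O_{j-1}$, and take $h\in K_j$ and $i\in E_j$. Then $h$ vanishes on the optimal pairs of $I_i$. There is at most one other pair in $I_i$, and $\ell_i(h)=0$, so $h$ vanishes there too. Hence $K_{j+1}=K_j$. So $O_j$ grows strictly for $j=0,\dots,d-1$, and $d\le S$.

**Step 2: distance to the cones.** Let $\omega^\star+h\in\Omega$ and $\varepsilon=J^\star-J(\omega^\star+h)$. We claim that
$$\operatorname{dist}(h,K_j)\le C\varepsilon^{2^{-j}}.\tag{3}$$
For $j=0$, use $\ell_i(h)\ge-\varepsilon$ and Hoffman's bound. If (3) holds for $j$, then $|\ell_i(h)|\le C\varepsilon^{2^{-j}}$ for $i\in E_j$. By (1), $\|h_{I_i}\|\le C\varepsilon^{2^{-j-1}}$ for these $i$. Hoffman's bound then gives (3) for $j+1$.

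Taking $\varepsilon=0$ shows that $\Omega^\star\subseteq\omega^\star+K_d$.

**Step 3: distance to $\Omega^\star$.** Put $p=2^{-d}$. For $i\in E_d$, all elements of $K_d$ vanish on $I_i$, so $f_i\ge J^\star$ on $K_d$ near $0$. Fix a small $\bar h$ in the relative interior of $K_d$ with $f_i(\bar h)>J^\star$ for all $i\notin E_d$. It exists by (2).

For small $h$, let $h'$ be its projection on $K_d$. By (3), $f_i(h')\ge J^\star-C\varepsilon^p$. By concavity, $\omega^\star+(1-\lambda)h'+\lambda\bar h$ is optimal for some $\lambda\le C\varepsilon^p$. So the error bound holds near $\omega^\star$.

Finitely many such neighbourhoods cover $\Omega^\star$, and outside them $J^\star-J$ is bounded away from zero. The bound therefore holds on all of $\Omega$ with exponent $2^{-d(M)}$.

**Step 4: no larger exponent is possible.** Let $d\ge1$. For $j<d$, choose $h^j$ in the relative interior of $K_j$, with $h^{d-1}\notin K_d$. For a large constant $C_0$ and small $t>0$, set
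$$t_{d-1}=t,\qquad t_{j-1}=C_0t_j^2,\qquad h(t)=\sum_{j<d}t_jh^j .$$
Then $t_0\le\dots\le t_{d-1}$ and $t_0\asymp t^{2^{d-1}}$. There are three kinds of index.

- If $i\in E_0$, then $\ell_i(h(t))=0$ and $\psi_i(h(t))\le Ct_0^2$.
- If $i\in E_j\setminus E_{j-1}$ with $1\le j<d$, then $h^m$ vanishes on $I_i$ for $m>j$. So $\psi_i(h(t))\le Ct_j^2$, while $\ell_i(h(t))\ge ct_{j-1}$.
- If $i\notin E_{d-1}$, then $\psi_i(h(t))\le Ct^2$ and $\ell_i(h(t))\ge ct$.

These constants do not depend on $C_0$. For large $C_0$, (2) gives
$$f_i(h(t))\ge J^\star+ct_0\quad(i\notin E_0),\qquad f_i(h(t))\ge J^\star-Ct_0^2\quad(i\in E_0).\tag{4}$$
Hence $J^\star-J(\omega^\star+h(t))=O(t^{2^d})$. The distance from $\omega^\star+h(t)$ to $\Omega^\star$ is at least $\operatorname{dist}(h(t),K_d)\ge ct$. ∎

### A.5 A Certificate for Regularity

Fix a challenger $u$. Let $m(Q)$ be the unique vector, supported on $u$ and the optimal pairs, such that
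$$m_u=1,\qquad\sum_zm_z(\gamma Q_z-e_{s(z)})=0 .$$
On the optimal pairs it equals $(\gamma Q_u-e_{s(u)})(I-\gamma Q_\pi)^{-1}$. Consequently $g_u(Q)=\sum_zm_z(Q)r(z)$.

Suppose $g_u(Q^\star)=0$. Write $V^\star=V_{Q^\star}$, $m^\star=m(Q^\star)$ and $G_z=Q_z-Q^\star_z$. For $z=u$ and for optimal $z$ we have $r(z)=(e_{s(z)}-\gamma Q^\star_z)V^\star$. Hence
$$g_u(Q)=\gamma\sum_zm_z(Q)\,G_zV^\star .\tag{5}$$
Subtracting the defining equations of $m(Q)$ and $m^\star$ gives $(m(Q)-m^\star)_\pi(I-\gamma Q_\pi)=\gamma\sum_zm^\star_zG_z$. Hence
$$\|m(Q)-m^\star\|_1\le\frac{\|m^\star\|_1}{1-\gamma}\max_z\|G_z\|_1 .\tag{6}$$

Write $\operatorname{sp}(V)=\max V-\min V$.

**Lemma 13.** Let $\omega$ have entries at least $\rho>0$, and let $g_u(Q^\star)=0$. Suppose that some $\lambda\ge0$ satisfies

(a) $\omega_z\big(Q^\star_z(s')-P_z(s')\big)=\lambda m^\star_z\,Q^\star_z(s')\big(V^\star(s')-Q^\star_zV^\star\big)$ for all $z,s'$;

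(b) $\lambda\|m^\star\|_1\operatorname{sp}(V^\star)\le(1-\gamma)\rho/4$.

Then $\langle\omega,k(Q)-k(Q^\star)\rangle\ge\frac\rho2D(Q^\star,Q)$ whenever $P\ll Q$ and $g_u(Q)\ge0$.

*Proof.* By (a), $P_z=Q^\star_z(1-\phi_z)$ entrywise, where $\phi_z=\lambda m^\star_z(V^\star-Q^\star_zV^\star)/\omega_z$. By (b), $|\phi_z|\le1/4$. Summing over next states,
$$k_z(Q)-k_z(Q^\star)=\sum(1-\phi_z)\Big(Q^\star_z\log\frac{Q^\star_z}{Q_z}-Q^\star_z+Q_z\Big)+G_z\phi_z .$$
The terms in large parentheses are nonnegative. With $D=D(Q^\star,Q)$, we obtain
$$\langle\omega,k(Q)-k(Q^\star)\rangle\ge\tfrac34\rho D+\lambda\sum_zm^\star_zG_zV^\star .$$
Now use $g_u(Q)\ge0$, (5), (6) and Pinsker's inequality:
$$\sum_zm^\star_zG_zV^\star\ge-\frac{\|m^\star\|_1\operatorname{sp}(V^\star)}{2(1-\gamma)}\max_z\|G_z\|_1^2\ge-\frac{\|m^\star\|_1\operatorname{sp}(V^\star)}{1-\gamma}\,D .$$
Condition (b) completes the proof. ∎

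**Proof of Proposition 6.** Let $Q^\star$ be a best response to $\omega^\star\in\Omega^\star$, and let $u$ satisfy $g_u(Q^\star)\ge0$. Then $g_u(Q^\star)=0$, since otherwise we could move $Q^\star$ towards $P$. The kernel $Q^\star$ is positive, and the proof of Lemma 10 shows that $g_u$ has a nonzero differential there. By (5), the Lagrange condition is exactly (a).

We have $k_z(Q^\star)\le J^\star/\underline\rho$. Pinsker's inequality then gives $Q^\star\ge P_{\min}/2$ and $|P_z/Q^\star_z-1|\le\sqrt{2k_z(Q^\star)}/P_{\min}$. By (a) and Jensen's inequality,
$$\lambda\|m^\star\|_1\operatorname{sp}(V^\star)=\sum_z\omega^\star_z\operatorname{sp}(P_z/Q^\star_z)\le\frac{2\sqrt{2J^\star}}{P_{\min}}\le\frac{(1-\gamma)\underline\rho}4 .$$
So Lemma 13 applies to every such $u$. Hence $M$ is regular, and there is at most one best response per challenger.

The cone $K_0$ is therefore cut out by at most $S(A-1)\le\dim W$ inequalities, so $K_0\ne\{0\}$. In general position, $\Omega^\star$ is a point. The allocation $\omega^\star+\bar h$ in Step 3 is optimal, which forces $K_d=\{0\}$. Thus $d\ge1$, and Theorems 3 and 5 give $p(M)=1/2$.

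For the last claim, note that $g_u$ equals its value for $\eta=0$ minus $\eta\Delta_u$. It is Lipschitz, so all alternatives are at distance at least $c\eta$ from $P$. Hence $J^\star\ge c\eta^2$.

By (5), the derivative of $g_u$ at $P$ in row $z$ is $\gamma m_z(P)V$. This is nonconstant for $z=u$. It is also nonconstant for the optimal pair at $s=s(u)$. Indeed, the $s$-th column of $(I-\gamma P_\pi)^{-1}$ is largest on the diagonal, so $m_{s,\pi(s)}\le\gamma-1$.

Every pair $z$ thus admits an alternative that modifies row $z$ alone, with $k_z=O(\eta^2)$. This gives $c\eta^2\le J^\star\le C\eta^2\omega^\star_z$. As $\eta\to0$, the optimal allocations stay bounded below while $T(M)\to\infty$. ∎

## B Proof of Theorem 7

**Step 1: the MDP.** The states are $1,\dots,S$ and the actions are $+$ and $-$. Put
$$\zeta=\Big(\frac{1-\gamma}{4000S}\Big)^2,\qquad V=(0,1,\dots,1,-1)^\top .$$
Let $\nu_1$ be uniform on $\{2,\dots,S-1\}$, and let $\nu_s=e_{\min(s+1,S-1)}$ for $s\ge2$.

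We want the best response at state $s$ to make its two rows equal and to change nothing else. We arrange this by a fixed-point argument. Take vectors $U^1,\dots,U^S$ with $\|U^s-V\|_\infty\le1/10$. There is a unique $\alpha_s\in[1/5,3/10]$ such that
$$\bar P_s=\tfrac12e_1+\alpha_s\nu_s+(\tfrac12-\alpha_s)e_S\quad\text{satisfies}\quad\bar P_sU^s=U^s(1).$$
Put $\xi_s(s')=\bar P_s(s')\big(U^s(s')-U^s(1)\big)$. This vector sums to zero. It is positive on $\operatorname{supp}\nu_s$, negative at $S$ and zero elsewhere.

The stationary law $w$ of $\bar P$ has $w_1=1/2$ and $w_s\ge1/(10S)$. Define
$$\kappa_s=0\ \ (s\le S-2),\qquad\kappa_{S-1}=\frac{\xi_{S-1}(S-1)}{2-\alpha_{S-1}},\qquad\kappa_S=\frac{\xi_S(S-1)}{1-\alpha_S}.$$
The last two lie in $(0,1)$. Consider the equation
$$\mathrm{KL}(\bar P_s+\eta\xi_s,\bar P_s)=(1-\kappa_s\eta)\,\zeta/w_s .\tag{7}$$
For $|x|\le1/2$ we have $x^2/3\le(1+x)\log(1+x)-x\le x^2$. So for $|\eta|\le2/5$, the left side of (7) lies in $[\eta^2/10,\eta^2]$. By convexity, (7) has exactly two roots $\eta_{s,-}<0<\eta_{s,+}$ in this range. They are continuous in $U$ and satisfy
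$$0.6\,\zeta/w_s\le\eta_{s,\pm}^2\le14\,\zeta/w_s .\tag{8}$$
Set
$$P_{s,\pm}=\bar P_s+\eta_{s,\pm}\xi_s,\qquad r(s,\pm)=V(s)-\gamma P_{s,+}V .$$
This MDP is communicating. The policy $\pi\equiv+$ has value $V$, and it is uniquely optimal because $\xi_sV>0$.

Let $Q^s$ be $P$ with both rows at $s$ replaced by $\bar P_s$. Then $\|V_{Q^s}-V\|_\infty\le\eta_{s,+}/(1-\gamma)\le1/10$. By Brouwer's theorem, we can choose $U$ such that $U^s=V_{Q^s}$ for every $s$. This defines $M$.

**Step 2: an optimal allocation and its best responses.** Put $x_s(h)=\eta_{s,+}h_{s,+}+\eta_{s,-}h_{s,-}$. Define $\omega^\star$ by $\omega^\star(s)=w_s$ and $x_s(\omega^\star)=0$. Then $\omega^\star\in\Omega(M)$, and (8) gives $\omega^\star_{s,\pm}\ge w_s/6\ge1/(60S)$.

Apply Lemma 13 with $u=(s,-)$ and $Q^\star=Q^s$. Here $m^\star_{s,\pm}=\mp1$, and $m^\star$ vanishes elsewhere. By the fixed-point property, (a) holds with $\lambda=\eta_{s,+}\omega^\star_{s,+}\le\sqrt{14\zeta}$. Condition (b) holds because $4.4\sqrt{14\zeta}\le(1-\gamma)/(240S)$.

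So $Q^s$ is the unique minimizer of the cost over $\{g_{s,-}\ge0\}$, and it satisfies the growth condition on that set. By (7), its cost is $\zeta$. By uniqueness, $g_{s',-}(Q^s)<0$ for $s'\ne s$.

Every $\omega\in\Omega(M)$ has $\omega(1)=1/2$, so $J(\omega)\le\langle\omega,k(Q^1)\rangle=2\zeta\omega(1)=\zeta$. Hence $J^\star=\zeta$ and $\omega^\star$ is optimal. Its best responses are $Q^1,\dots,Q^S$, with
$$I_s=\{(s,+),(s,-)\},\qquad\ell_s(h)=\frac\zeta{w_s}\big(h(s)-\kappa_sx_s(h)\big).$$

**Step 3: the flow equations.** A vector $h$ lies in $W$ exactly when $\sum_sh(s)=0$ and
$$h(s')=\sum_s\big(h(s)\bar P_s(s')+x_s\xi_s(s')\big)\quad\text{for all }s'.$$
Since $\bar P$ is irreducible, $x_1,\dots,x_S$ are free coordinates on $W$. Let $W_j=\{h\in W:x_1=\dots=x_j=0\}$.

On $W$ we have $h(1)=0$. A state $s$ with $2\le s\le S-2$ is entered only from $1$ and $s-1$. Hence, on $W_j$,
$$h(s)=0\ \text{ for }s\le\min(j+1,S-2),\qquad h(j+2)=x_{j+1}\,\xi_{j+1}(j+2)\ \text{ if }j\le S-4.\tag{9}$$

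By the choice of $\kappa_{S-1}$ and $\kappa_S$, the coefficients of $\ell_{S-1}$ and $\ell_S$ on their pairs are proportional to $2-P_z(S-1)$ and $1-P_z(S-1)$ respectively. So, for some $\mu,\mu'>0$,
$$\mu\ell_{S-1}(h)+\mu'\ell_S(h)=2h(S-1)+h(S)-\sum_{s(z)\ge S-1}h_zP_z(S-1).$$
On $W_{S-3}$ we have $h(S-1)+h(S)=0$. The flow equation at $S-1$ then gives
$$\mu\ell_{S-1}(h)+\mu'\ell_S(h)=x_{S-2}\,\xi_{S-2}(S-1).\tag{10}$$

The vectors $\xi_{S-1}$ and $\xi_S$ are parallel. So the plane $W_{S-2}$ contains a vector with zero state marginals and $x_S\ne0$. In particular, $\ell_S$ does not vanish identically on $W_{S-2}$.

**Step 4: the depth.** We claim that, for $0\le j\le S-3$, some $h\in W_j$ has $\ell_s(h)>0$ for all $s\ge j+2$.

For $j=S-3$, take $x_{S-2}=1$ and add an element of $W_{S-2}$ that makes $\ell_S$ small and positive. Then (10) gives $\ell_{S-1}>0$. For smaller $j$, take $x_{j+1}=1$, which makes $\ell_{j+2}>0$ by (9). Then add a large multiple of the vector found for $j+1$. This proves the claim.

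By (9), the forms $\ell_1,\dots,\ell_{j+1}$ vanish on $W_j$ for $j\le S-3$. Induction therefore gives
$$K_j=K_0\cap W_j,\qquad E_j=\{1,\dots,j+1\}\qquad(j\le S-3).$$
By (10), the next cone $K_{S-2}=K_0\cap W_{S-2}$ is the line $\{h\in W_{S-2}:\ell_S(h)=0\}$. All the forms $\ell_s$ vanish on this line, so $K_{S-1}=\{0\}$.

The depth is thus $S-1$. By (3), $\Omega^\star=\{\omega^\star\}$. So $M$ is regular, and Theorem 5 gives $p(M)=2^{-(S-1)}$. ∎

We record one more fact. A nonzero $h\in K_{S-2}$ has $h_o\ne0$, where $o=(S,-)$. Otherwise $\ell_S(h)=0$ would make $h$ vanish on $I_S$. Then $h(S-1)=0$ and $\ell_{S-1}(h)=0$, which together force $h=0$.

## C Proof of Theorem 8

Put $q=2^{S-1}\ge4$, $y=|\theta|^{1/(q-1)}$ and $\zeta_\theta=\zeta(1+2\theta\omega^\star_o)$. Note that $y^q=|\theta|y$. For small $\theta$, the MDP $M_\theta$ has the same support and optimal policy as $M$. Let $J_\theta$ be its objective.

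### C.1 The Perturbed Instances

We use two stability facts. Let $P'$ have the same support as $P$ and lie within a small distance $\epsilon$ of it.

- Comparing cross-entropies gives $\mathrm{KL}(P'_z,Q_z)=(1+O(\epsilon))k_z(Q)+O(\epsilon)$. So the objective, and its restriction to each challenger, changes by $O(\epsilon)$ uniformly in $\omega$.
- Every row puts mass at least $1/3$ on state $1$. So the stationary allocation of each policy changes by $O(\epsilon)$, uniformly over policies.

If $\omega^\star+h\in\Omega(M_\theta)$, the flow equation at state $1$ gives
$$\zeta+\ell_1(h)=\zeta_\theta+2\zeta\theta h_o .\tag{11}$$

**Lemma 14.** There is $c_0>0$ such that $J^\star_\theta\ge\zeta_\theta+2c_0y^q$ for all small $\theta$.

*Proof.* Write $J_\theta=\min_sJ^s_\theta$, where $J^s_\theta$ is the infimum over $\{g_{s,-}\ge0\}$. For $s<S$ this constraint does not involve row $o$, so $J^s_\theta=J^s_0$. Also $J^S_\theta=J^S_0+O(\theta)$. By Step 2 of Appendix B, $J^s_0(\omega^\star+h)=f_s(h)$ for small $h$.

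Take the curve $h(t)$ of (4), orienting its leading direction in the line $K_{S-2}$ so that $\theta h(t)_o>0$. Let $t=\beta y$ for a small constant $\beta$. Then $t_0\asymp t^{q/2}$, so $|\theta|=o(t_0)$. By the second stability fact, $\Omega(M_\theta)$ contains a point $\omega^\star+h'$ with $h'=h(t)+O(\theta)$.

For $s\ge2$, (4) gives $J^s_\theta(\omega^\star+h')\ge\zeta+ct_0$, which exceeds $\zeta_\theta+y^q$. For $s=1$, (2) and (11) give
$$J^1_\theta(\omega^\star+h')\ge\zeta_\theta+c|\theta|t-Ct^q=\zeta_\theta+(c\beta-C\beta^q)\,y^q .$$
Choosing $\beta$ small proves the lemma. ∎

### C.2 Proof of Part (i)

The left side of (11) is an upper bound on $J_\theta(\omega^\star+h)$. By Lemma 14, every optimal allocation of $M_\theta$ therefore has $\operatorname{sign}(\theta)h_o\ge c_0y/\zeta$. So the optimal sets of $M_\theta$ and $M_{-\theta}$ are at least $2c_0y/\zeta$ apart.

The KL divergence between the two laws of the data is at most $Cn\theta^2=C\chi^2$. For small $\chi$, their total variation distance is at most $1/2$. Le Cam's two-point argument gives the lower bound, since $y\asymp n^{-1/(2q-2)}$.

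By the stability facts, every optimal allocation for $P'$ lies within $O(\epsilon)$ of an $O(\epsilon)$-optimal allocation for $M$. By Theorem 7, it lies within $O(\epsilon^{1/q})$ of $\omega^\star$. Applying this to $M_\theta$ and to the empirical kernel gives the upper bound. ∎

### C.3 Proof of Part (ii)

Let $\Lambda=\mathrm{kl}(\delta,1-\delta)=\log(1/\delta)-o(1)$ and $\bar\tau=\mathbb E_\theta[\tau]$. Suppose that, for both signs of $\theta$,
$$\Lambda/\bar\tau\ge\zeta_\theta+c_0y^q .\tag{12}$$
We derive a contradiction. This suffices: if (12) fails, Lemma 14 gives $\bar\tau\ge T(M_\theta)\Lambda+cy^q\Lambda$, and $y^q\Lambda\asymp\Lambda^{1/2-1/(2q-2)}$.

Below, $\chi\le1/2$ is fixed and $\delta\to0$. The constants $c,C$ depend on neither $\chi$ nor the algorithm.

Let $\mathcal E$ be the event that the algorithm stops and returns $\pi$. For every $Q\in\overline{\mathrm{Alt}}$ we have $\mathbb P_Q(\mathcal E)\le\delta$. To see this, apply Lemma 9 and the continuity of $Q\mapsto\mathbb P_Q(\mathcal E,\tau\le n)$, and then let $n\to\infty$.

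Let $Z^s_n$ be the log-likelihood ratio of $M_\theta$ against the same kernel with both rows at $s$ replaced by $\bar P_s$.

**Step 1: concentration of $\tau$.** A change of measure gives
$$\mathbb P_\theta\big(\mathcal E,\ Z^1_\tau\le(1-\chi/2)\Lambda\big)\le\delta^{\chi/2}.$$
Both rows at state $1$ have divergence $2\zeta$ from $\bar P_1$, and each step enters state $1$ with probability $1/2+O(\theta)$. So $Z^1_n-\zeta n$ is a martingale with bounded increments plus $O(1+|\theta|n)$. By the maximal inequality, $\mathbb P_\theta(\tau\le(1-\chi)\Lambda/\zeta)\to0$.

On the other hand, (12) gives $\bar\tau\le(1+o(1))\Lambda/\zeta$. Hence $\bar\tau\asymp\Lambda$, and every event $\mathcal B$ satisfies
$$\mathbb E_\theta[\tau\mathbf 1_{\mathcal B}]\le\big(\chi+\mathbb P_\theta(\mathcal B)+o(1)\big)\Lambda/\zeta .\tag{13}$$

**Step 2: information constraints.** Let $N$ be the vector of visit counts at time $\tau$. Define
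$$h=\frac{\mathbb E_\theta[N]}{\bar\tau}-\omega^\star,\qquad Y_s=\sum_{t\le\tau:\,s_t=s}(e_{s_{t+1}}-\bar P_s),\qquad\sigma_s^2=\frac1{\bar\tau}\,\mathbb E_\theta\Big[\frac{\|Y_s\|^2}\tau\Big].$$
The expected counts satisfy the flow equations of $M_\theta$ up to $O(1)$. So $\operatorname{dist}(h,W)=O(\theta)$, and (11) holds up to $O(1/\Lambda)$.

By Wald's identity, $\mathbb E_\theta[Y_s]/\bar\tau=x_s(h)\xi_s+O(\theta)$. The forms $\ell_s$ and $x_s$ are a basis of the linear forms on $\mathbb R^{I_s}$. The Cauchy–Schwarz inequality therefore gives
$$\|h_{I_s}\|\le C\big(|\ell_s(h)|+\sigma_s+|\theta|\big).\tag{14}$$

Now replace both rows at $s$ by a common row drawn uniformly from the simplex. Almost surely the resulting kernel lies in $\overline{\mathrm{Alt}}$, so the mixture law gives $\mathcal E$ probability at most $\delta$.

Suppose there are $n$ transitions from $s$, with empirical law $\hat R$. The Dirichlet integral shows that their mixture likelihood is at least $(n+1)^{-S}e^{n\mathrm{KL}(\hat R,\bar P_s)}$ times their likelihood under $\bar P_s$. By Pinsker's inequality, $n\,\mathrm{KL}(\hat R,\bar P_s)\ge\|Y_s\|^2/(2\tau)$. Data processing applied to $\mathcal E$ yields
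$$\Lambda\le\mathbb E_\theta[Z^s_\tau]-\tfrac12\bar\tau\sigma_s^2+S\log(\bar\tau+1).$$
Here $\mathbb E_\theta[Z^s_\tau]/\bar\tau=\zeta+\ell_s(h)$, with an additional $O(\theta)$ when $s=S$. Put $\varepsilon=\theta h_o$. Using (11), (12) and $\log\Lambda/\Lambda=o(y^q)$, we obtain
$$\sigma_1^2+y^q\le C\varepsilon,\qquad|\ell_1(h)|\le C|\theta|,\qquad\sigma_s^2\le2\ell_s(h)+C|\theta|\ \text{ for all }s.\tag{15}$$

**Step 3: propagation along the chain.** By (15), $|\theta|\le y^{q/2}\le C\sqrt\varepsilon$. Then (14), (15) and Hoffman's bound give $\operatorname{dist}(h,K_1)\le C\sqrt\varepsilon$.

Suppose that $\operatorname{dist}(h,K_j)\le C\varepsilon^{2^{-j}}$ for some $j\ge1$. For $s\in E_j$ we get $|\ell_s(h)|\le C\varepsilon^{2^{-j}}$, and (15) gives $\sigma_s\le C\varepsilon^{2^{-j-1}}$. By (14) and Hoffman's bound, $\operatorname{dist}(h,K_{j+1})\le C\varepsilon^{2^{-j-1}}$. At $j=S-2$ we reach
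$$\|h\|+\sigma_S\le C\varepsilon^{1/q},\qquad|\ell_S(h)|\le C\varepsilon^{2/q}.$$
Since $\varepsilon\le|\theta|\,\|h\|$, it follows that $\varepsilon\le Cy^q$. Together with (15), this gives
$$\sigma_S\le Cy,\qquad|\ell_S(h)|\le Cy^2,\qquad\operatorname{sign}(\theta)\,h_o\ge cy .$$
The coordinate $h_o$ is a fixed linear combination of $\ell_S(h)$ and $x_S(h)$. So there is a fixed linear function $X$ of $Y_S$ with $\mathbb E_\theta[X]/\bar\tau=h_o+O(y^2)$. It satisfies
$$\operatorname{sign}(\theta)\,\mathbb E_\theta[X]\ge cy\Lambda,\qquad\mathbb E_\theta[X^2/\tau]\le Cy^2\Lambda .\tag{16}$$

**Step 4: the two instances are too close.** The KL divergence between the two laws of the stopped trajectory is at most $C\theta^2\bar\tau\le C\chi^2$. Couple the trajectories so that they agree outside an event $\mathcal B$ of probability at most $C\chi$. By (16), the Cauchy–Schwarz inequality and (13),
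$$cy\Lambda\le\mathbb E[X_+-X_-]\le\sum_\pm\mathbb E[X_\pm^2/\tau_\pm]^{1/2}\,\mathbb E[\tau_\pm\mathbf 1_{\mathcal B}]^{1/2}\le Cy\Lambda\sqrt{\chi+o(1)} .$$
For sufficiently small $\chi$ and $\delta$, this is a contradiction. ∎
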